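\documentclass[a4paper,11pt,reqno,oneside]{amsart}
\usepackage{amssymb,enumitem}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Sc}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\lh}{\widehat\lambda}
\newcommand{\lt}{\widetilde\lambda}
\newcommand{\lb}{\overline\lambda}
\newcommand{\kh}{{\widehat k}}

\title[The price of adaptation at high confidence]{The price of adaptive intensity estimation at high confidence levels}
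\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
From $n$ independent Poisson point processes one can estimate their common intensity with minimax $L^2$-risk, up to a constant, over all trigonometric ellipsoids with monotone weights and a given radius. We prove that every estimator with this property has heavy tails. On each such ellipsoid, and for $2\le x\le n$, its worst-case squared error at confidence $1-e^{-x}$ exceeds the minimax one by a factor at least $c\exp(cx/\sqrt n)$, unless it is already of constant order. Kroll's penalized projection estimator loses at most $C\exp(Cx/\sqrt n)$. Only a constant is lost if either the ellipsoid or the level is fixed in advance. On the Sobolev ellipsoids of smoothness $p\ge p_0$, one estimator can be rate optimal for all $p$ and all these levels if and only if $p_0\ge1/2$.
\end{abstract}

\keywords{Poisson point process, adaptive estimation, lower bound, minimax quantile, concentration inequality}

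\maketitle

\section{Introduction}

The intensity of a Poisson point process (PPP) can be estimated in $L^2$ without knowing how smooth it is, and this ignorance costs only a constant factor in the risk. Results of this kind were obtained by Reynaud-Bouret~\cite{Rey03} and Kroll~\cite{Kro16}, who combined model selection with concentration inequalities of Talagrand type. In~\cite{Kro16}, one observes $n$ independent PPPs on the unit interval. The intensity lies in an ellipsoid of radius $L$, defined by an arbitrary monotone sequence $\gamma$ of weights on its Fourier coefficients. A single penalized projection estimator attains the best balance of bias and variance for every $\gamma$, with a constant depending on $L$ only. The risk bound contains a remainder $\exp(-\kappa\sqrt n)$, which comes from the non-Gaussian part of the concentration inequality and is negligible in expectation.

We ask how far this theorem can be improved from a statement about the risk to a statement about error probabilities. In Gaussian white noise nothing stands in the way. There, the squared error of a penalized projection estimator is at most a constant times the minimax risk plus a constant times $x/n$, with probability $1-e^{-x}$, for all ellipsoids and all $x\ge1$ at once (see the proof of Theorem~4.2 in~\cite{Mas07}). One might therefore expect that the scale $\sqrt n$ can be removed by a sharper inequality or a more robust estimator. Our main result is that it cannot.

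Let $\Psi_n(\gamma,x)$ denote the order of the smallest squared error that can be guaranteed on the ellipsoid with probability $1-e^{-x}$. For $2\le x\le n$ we compute it for all $\gamma$. It can be attained without knowing $\gamma$, and also without knowing $x$ (Theorem~\ref{thm:minimax}). However, if an estimator has minimax risk for all $\gamma$ up to a fixed factor, then on \emph{every} ellipsoid its error at this level is at least
\[
 c\min\bigl\{1,\ \Psi_n(\gamma,x)\exp(cx/\sqrt n)\bigr\}
\]
(Theorem~\ref{thm:lower}). The estimator of~\cite{Kro16} achieves $C\Psi_n(\gamma,x)\exp(Cx/\sqrt n)$ (Theorem~\ref{thm:upper}). Thus adaptation is free down to error probabilities $e^{-\sqrt n}$, and its price then grows exponentially in $x/\sqrt n$.

Two fixed Sobolev classes already exhibit the obstruction. Suppose that an estimator is rate optimal for one smoothness $p_0<1/2$, and let $x=n^\alpha$ with $1/2<\alpha<1$. Then even at a constant intensity it can improve on the minimax error for smoothness $p_0$ only by a power of $\log n$, which we determine. If the smoothness is known to be at least $1/2$, the obstruction disappears (Theorem~\ref{thm:sobolev}).

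The reason is as follows. A peak that adds about $\sqrt n$ points to an interval of length $1/K$ has squared norm about $K/n$. This is the minimax risk for trigonometric polynomials of degree $K$, so an adaptive estimator has to report such a peak. Under a constant intensity, the same points appear by chance with a probability whose logarithm is of order $-\sqrt n\log(1+K/\sqrt n)$. This agrees with the Gaussian value $-K$ only as long as $K\lesssim\sqrt n$. The matching upper bound says that no other configuration is essentially more misleading. It requires a concentration inequality with the same logarithm, which the bounds of~\cite{Rey03,KR05,Kro16} do not provide.

Let us describe the closest earlier work. Quantiles of the loss were studied systematically as a minimax criterion by Ma, Verchand and Samworth~\cite{MVS24}; see also~\cite{Esp26}. For the mean of a heavy-tailed distribution, Devroye, Lerasle, Lugosi and Oliveira~\cite{DLLO16} showed that optimal deviations may be available at each level but not at all levels simultaneously. In our problem the noise is Poisson and the radius may be known, and the conflict is caused by the unknown smoothness. The argument that accuracy at one parameter forces errors at another goes back to Lepski~\cite{Lep90} and Brown and Low~\cite{BL96}, who treated pointwise estimation. Birg\'e~\cite{Bir14} used tall peaks to show that supremum norms cannot be avoided in general $L^2$-risk bounds for densities, and he brought these norms into the selection procedure. We use both ideas. For the risk of density estimators, Efromovich~\cite{Efr08} obtained sharp adaptation over Sobolev classes of any positive order. We are not aware of an earlier result showing that $L^2$-adaptation to the smoothness of an intensity has a price in confidence.

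Section~\ref{s:conc} states the concentration inequality. Section~\ref{s:stat} contains the statistical results: after fixing the model, we treat minimax quantiles, adaptation over all ellipsoids, and adaptation over a Sobolev scale. The proofs of the theorems are given in the appendix.

\section{A concentration inequality for Poisson point processes}\label{s:conc}

We identify $[0,1)$ with the circle $\T$. The trigonometric basis consists of $\phi_0=1$ and of $\phi_j(y)=\sqrt2\cos(2\pi jy)$ and $\phi_{-j}(y)=\sqrt2\sin(2\pi jy)$ for $j\ge1$. The span $\Sc_k$ of the $\phi_j$ with $|j|\le k$ has dimension $D_k=2k+1$. The following theorem is proved in Appendix~\ref{app:conc}.

\begin{thm}\label{thm:conc}
Let $N$ be a PPP on $\T$ with finite intensity measure $M$, and let $k\in\N_0$. Let $m\ge1$ be such that $M(I)\le m$ for all half-open arcs $I$ of length $1/D_k$. Then, for every $z>0$ with $z^2\ge M(\T)$,
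\[
 \P\biggl(\sum_{|j|\le k}\Bigl(\int\phi_j\dd(N-M)\Bigr)^2\ge13D_kz^2\biggr)
 \le2\exp\Bigl(-c_0z\log\Bigl(1+\frac zm\Bigr)\Bigr),
\]
where $c_0>0$ is a numerical constant.
\end{thm}

\begin{rem}
The event in the theorem is $\{Z\ge\sqrt{13}\,z\}$, where $Z$ is the supremum of $\int s\dd(N-M)$ over the $s\in\Sc_k$ of $L^2$-norm at most $D_k^{-1/2}$. These functions are bounded by one. In our application, $\E Z$ is typically of order $z$. A bound whose variance factor contains $\E Z$, as in~\cite{KR05,Kro16}, then gives an exponent of order at most $z$, even in Bennett's form. The additional logarithm reflects the cost of placing $z$ points in one arc. Tails of this shape are known for edge counts of random geometric graphs~\cite{CH20} and for Poisson $U$-statistics~\cite{BG24}.
\end{rem}

\section{Non-parametric intensity estimation}\label{s:stat}

\subsection{Model assumptions}

We work in the model of~\cite{Kro16}. The observations $N_1,\dots,N_n$ are independent PPPs on $\T$ with intensity $\lambda=\sum_j\beta_j\phi_j\in L^2$, and $N=N_1+\dots+N_n$. We write $\P_\lambda$ for their distribution and $\norm\cdot$ for the $L^2$-norm. An estimator is any measurable function of the observations with values in $L^2$. Put
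\[
 \widehat\beta_j=\frac1n\int\phi_j\dd N,\qquad
 \lh_k=\sum_{|j|\le k}\widehat\beta_j\phi_j,\qquad
 \Upsilon_n(t)=\norm t^2-\frac2n\int t\dd N\quad(t\in\Sc_n).
\]

A \emph{weight sequence} is a symmetric sequence $\gamma=(\gamma_j)_{j\in\Z}$ of real numbers with $1=\gamma_0\le\gamma_1\le\cdots$. For a fixed radius $L>0$, let
\[
 \Lambda_\gamma=\Bigl\{\lambda\ge0:\ \norm\lambda_\gamma^2:=\sum_{j\in\Z}\gamma_j^2\beta_j^2\le L^2\Bigr\},
 \qquad \Gamma_k=\sum_{|j|\le k}\gamma_j^{-2}.
\]
Unless stated otherwise, $c$ and $C$ denote positive constants that depend \emph{only on $L$} and may change from line to line. The error of an estimator $\lt$ at confidence $1-e^{-x}$ is measured by the worst-case quantile
\[
 Q_n(\lt,\gamma,x)=\inf\Bigl\{r\ge0:\ \sup_{\lambda\in\Lambda_\gamma}\P_\lambda(\norm{\lt-\lambda}^2>r)\le e^{-x}\Bigr\}.
\]

\subsection{Minimax theory}

For $x\ge0$, define
\begin{equation}\label{eq:Psi}
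 \Psi_n(\gamma,x)=\min_{k\in\N_0}\max\Bigl\{\gamma_k^{-2},\ \frac{D_k+x\sqrt{\Gamma_k}}n\Bigr\}.
\end{equation}
The rate in the risk bounds of~\cite{Kro16} is $\Psi_n(\gamma,0)$. The next theorem, proved in Appendix~\ref{app:minimax}, provides the benchmark for the rest of the paper.

\begin{thm}\label{thm:minimax}
\leavevmode
\begin{enumerate}[label=\alph*)]
\item For every weight sequence $\gamma$, every $2\le x\le n$ and every estimator $\lt$, we have $Q_n(\lt,\gamma,x)\ge c\Psi_n(\gamma,x)$.
\item For every $x\ge2$ there is an estimator $\lt_x$, depending on $x$ and $L$, such that $Q_n(\lt_x,\gamma,x)\le C\Psi_n(\gamma,x)$ for all weight sequences $\gamma$.
\item For every weight sequence $\gamma$ there is an estimator $\lt_\gamma$, depending on $\gamma$ and $L$, such that $Q_n(\lt_\gamma,\gamma,x)\le C\Psi_n(\gamma,x)$ for all $2\le x\le n$.
\end{enumerate}
\end{thm}

The estimator in b) minimizes $\Upsilon_n(t)+\kappa(D_k+x\norm t_\infty)/n$ over $k\le n$ and $t\in\Sc_k$, for a suitable $\kappa=\kappa(L)$.

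\begin{rem}
Statement a) with $x=2$ shows that the minimax risk is at least $c\Psi_n(\gamma,0)$ for $n\ge2$. In~\cite{Kro16}, this is proved under two further conditions: summability of $\gamma_j^{-2}$, and comparability of the two terms in~\eqref{eq:Psi} at the optimal $k$. Neither is needed.
\end{rem}

\begin{ex}[Sobolev ellipsoids]\label{ex:sob}
Let $\gamma^{(p)}_j=|j|^p\vee1$ with $p>0$. For $k\ge2$, the order of $\Gamma_k$ is $1$, $\log k$ or $k^{1-2p}$, according as $p$ is above, equal to or below $1/2$. Hence, for $2\le x\le n$ and with constants depending on $p$,
\[
 \Psi_n(\gamma^{(p)},x)\asymp n^{-2p/(2p+1)}+
 \begin{cases}
 x/n,&p>1/2,\\
 (x/n)\sqrt{\log(en/x)},&p=1/2,\\
 (x/n)^{4p/(2p+1)},&p<1/2.
 \end{cases}
\]
\end{ex}

\subsection{Adaptive estimation}

For $A\ge1$, we call an estimator $\lt$ \emph{$A$-adaptive} if
\[
 \sup_{\lambda\in\Lambda_\gamma}\E_\lambda\norm{\lt-\lambda}^2\le A\,\Psi_n(\gamma,0)
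 \qquad\text{for every weight sequence }\gamma.
\]
This is the property established in~\cite[Section~3.3]{Kro16}, with $A$ depending only on $L$. Our main result, proved in Appendix~\ref{app:lower}, allows $A$ to depend on $n$ and the estimator to depend on $L$.

\begin{thm}\label{thm:lower}
Let $\lt$ be $A$-adaptive. Then, for every weight sequence $\gamma$ and every $2\le x\le n$,
\[
 Q_n(\lt,\gamma,x)\ge c\min\Bigl\{1,\ \Psi_n(\gamma,x)\exp\Bigl(\frac{cx}{\sqrt{An}}\Bigr)\Bigr\}.
\]
\end{thm}

To see that this bound has the right form, consider $\lh^A=\lh_\kh$, where $\kh$ is the smallest minimizer over $0\le k\le n$ of $\Upsilon_n(\lh_k)+\pen_k$, and
\[
 \pen_k=24A\,(\widehat\beta_0\vee1)\,\frac{D_k}n .
\]
For $A=1$ this is the estimator with random penalty analysed in~\cite{Kro16}. It depends on none of $\gamma$, $L$ and $x$. The following theorem is proved in Appendix~\ref{app:upper}.

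\begin{thm}\label{thm:upper}
For every $A\ge1$, every weight sequence $\gamma$ and every $x\ge2$,
\[
 Q_n(\lh^A,\gamma,x)\le CA\,\Psi_n(\gamma,x)\exp\Bigl(\frac{Cx}{\sqrt{An}}\Bigr).
\]
Moreover, $\lh^A$ is $CA$-adaptive.
\end{thm}

If $L$ is known, projection onto the $L^2$-ball of radius $L$ also caps the squared error at $4L^2$. For fixed $A$, the two theorems therefore differ only in the constants in front of and inside the exponential. Together they give the exact range of levels at which adaptation is free.

\begin{cor}
Let $\gamma$ be a weight sequence with $\gamma_k\to\infty$, and let $2\le x_n=o(n)$. There exist a constant $A$ and $A$-adaptive estimators $\lt_n$ with $Q_n(\lt_n,\gamma,x_n)=O(\Psi_n(\gamma,x_n))$ if and only if $x_n=O(\sqrt n)$.
\end{cor}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:upper}. The assumptions imply $\Psi_n(\gamma,x_n)\to0$, so necessity follows from Theorem~\ref{thm:lower}.
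\end{proof}

\subsection{Adaptation over Sobolev ellipsoids}

One may be content with adapting to the classes $\gamma^{(p)}$ with $p\ge p_0$, for a known $p_0>0$. All of them lie in the closed convex set
\[
 \mathcal C_{p_0}=\Bigl\{t\in L^2:\ \sum_{2^l\le|j|<2^{l+1}}\langle t,\phi_j\rangle^2\le L^22^{-2lp_0}\ \text{ for all }l\in\N_0\Bigr\}.
\]
Let $\lb^{p_0}$ be the metric projection of $\lh^1$ onto $\mathcal C_{p_0}$. It is obtained by rescaling each dyadic block of coefficients that violates its constraint. On $\mathcal C_{p_0}$, its error is at most that of $\lh^1$. So for all $p\ge p_0$ its risk is of optimal order, and so are its quantiles for $2\le x\le\sqrt n$. Higher levels are treated in the next theorem, which is proved in Appendix~\ref{app:sobolev}.

\begin{thm}\label{thm:sobolev}
\leavevmode
\begin{enumerate}[label=\alph*)]
\item For every weight sequence with $\gamma_j\ge|j|^{1/2}$ for all $j$, and every $2\le x\le n$,
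\[
 Q_n(\lb^{1/2},\gamma,x)\le C\Psi_n(\gamma,x).
\]
\item Let $0<p_0<1/2$ and $1/2<\alpha<1$. Put
\[
 x_n=n^\alpha,\qquad \rho_n=\Bigl(\frac{x_n}{n\log n}\Bigr)^{4p_0/(2p_0+1)}.
\]
Let $\lt_n$ be estimators with $Q_n(\lt_n,\gamma^{(p_0)},2)=O(n^{-2p_0/(2p_0+1)})$. Then, at the constant intensity $\lambda=L/2$ and for all large $n$,
\[
 \P_\lambda(\norm{\lt_n-\lambda}^2>c\rho_n)>e^{-x_n}.
\]
\item With $p_0$, $x_n$ and $\rho_n$ as in b), we have $Q_n(\lb^{p_0},\gamma^{(p)},x_n)=O(\rho_n)$ for every fixed $p>p_0$.
\end{enumerate}
\end{thm}

By Markov's inequality, the hypothesis of b) holds whenever the maximum risk for smoothness $p_0$ is of optimal order. By Example~\ref{ex:sob}, the ratio $\rho_n/\Psi_n(\gamma^{(p)},x_n)$ grows at least like a positive power of $n$ for every $p>p_0$. Statements a) and b) thus give the following dichotomy.

\begin{cor}
Let $p_0>0$. There are estimators $\lt_n$, which may depend on $L$ and $p_0$, such that
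\[
 \sup_{n\ge2}\ \sup_{2\le x\le n}\frac{Q_n(\lt_n,\gamma^{(p)},x)}{\Psi_n(\gamma^{(p)},x)}<\infty
 \qquad\text{for every }p\ge p_0
\]
if and only if $p_0\ge1/2$.
\end{cor}

\appendix

\section{Proof of Theorem~\ref{thm:conc}}\label{app:conc}

\subsection{Notation and preparatory results}

Put $g_m(s)=s\log(1+s/m)$ for $s\ge0$. If $X$ is Poisson with mean $a>0$, Bennett's inequality gives
\begin{equation}\label{eq:bennett}
 \P(|X-a|\ge s)\le2\exp(-g_a(s)/2).
\end{equation}
The series $\sum_{j\ge2}j^2(1+j)^{\theta j}/j!$ converges for $\theta<1$ and equals $2e-1<5$ at $\theta=0$. By dominated convergence, we can fix $\theta\in(0,1/8]$ for which it is at most $5$.

\begin{lem}\label{lem:one}
Let $m\ge1$, let $X$ be Poisson with mean $a\le m$, and put $\xi=X-a$. Then $\E[\xi^2\exp(\theta g_m(|\xi|))]\le4a$.
\end{lem}

\begin{proof}
Let $a\ge1$. Integrating~\eqref{eq:bennett} gives $\E\exp(g_a(|\xi|)/4)\le3$. Moreover, $g_m\le g_a$ and $\E\xi^4=3a^2+a\le4a^2$. The Cauchy--Schwarz inequality yields the bound $\sqrt{12}\,a$.

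Let $a<1$, and use $g_m\le g_1$. On $\{X\le1\}$ we have $|\xi|\le1$, so this event contributes at most $2\E\xi^2=2a$. For $j\ge2$ we have $\P(X=j)\le a/(e\,j!)$, and $|\xi|\le j$ on $\{X=j\}$. These events contribute at most $5a/e<2a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conc}}

We first pass from frequencies to arcs, as in Gallagher's lemma~\cite{Gal70}. Write $D=D_k$, $\sigma=N-M$ and $h(y)=\sigma([y,y+1/D))$. The $j$th complex Fourier coefficients of $h$ and $\sigma$ differ in modulus by the factor $|\sin(\pi j/D)/(\pi j)|$, read as $1/D$ for $j=0$. For $|j|\le k$, this factor is at least $2/(\pi D)$. By Parseval's identity,
\begin{equation}\label{eq:gallagher}
 \frac1D\sum_{|j|\le k}\Bigl(\int\phi_j\dd\sigma\Bigr)^2\le\frac{\pi^2}4\,T,
 \qquad T=\int_0^1T_y\dd y,\quad T_y=\sum_{i=0}^{D-1}h(y+i/D)^2 .
\end{equation}
For fixed $y$, the $\xi_i=h(y+i/D)$ are independent centred Poisson variables. Their parameters satisfy $a_i\le m$ and $\sum_ia_i\le z^2$.

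Put $q=\theta z\log(1+z/m)$ and $c_0=\theta/50$. We may assume $q\ge1$, since otherwise the asserted bound exceeds one. The inequality $\log(1+s^2)\le\min\{s,s^2\}$ for $s\ge0$ and the concavity of the logarithm give, for every real $\xi$,
\[
 q\log(1+\xi^2/z^2)\le\theta|\xi|\min\{1,|\xi|/z\}\log(1+z/m)\le\theta g_m(|\xi|).
\]
By the mean value theorem and Lemma~\ref{lem:one},
\[
 \E\Bigl(1+\frac{\xi_i^2}{20z^2}\Bigr)^q
 \le1+\frac q{20z^2}\,\E\Bigl[\xi_i^2\Bigl(1+\frac{\xi_i^2}{z^2}\Bigr)^q\Bigr]
 \le\exp\Bigl(\frac{qa_i}{5z^2}\Bigr).
\]
Following Lata{\l}a~\cite{Lat97}, we use $1+\sum_is_i\le\prod_i(1+s_i)$ for $s_i\ge0$ and independence to get $\E(1+T_y/(20z^2))^q\le e^{q/5}$. By Jensen's inequality, the same bound holds for $T$. By~\eqref{eq:gallagher}, the event in the theorem implies $T\ge5z^2$. Markov's inequality bounds its probability by $e^{q/5}(5/4)^{-q}\le e^{-q/50}$. \qed

\section{Consequences of Theorem~\ref{thm:conc}}

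Let $\lambda_k$ be the projection of $\lambda$ onto $\Sc_k$, and put
\[
 \chi_k=\norm{\lh_k-\lambda_k},\qquad \bar\beta=\beta_0\vee1,\qquad d_k=D_k/\sqrt{\Gamma_k}.
\]
For $\lambda\in\Lambda_\gamma$ we have
\begin{equation}\label{eq:basic}
 \beta_0\le\norm\lambda\le L,\qquad\norm{\lambda-\lambda_k}\le L/\gamma_k,\qquad\norm{\lambda_k}_\infty\le L\sqrt{\Gamma_k}.
\end{equation}
The last bound follows from the Cauchy--Schwarz inequality and $\phi_j^2+\phi_{-j}^2=2$. The averages $\Gamma_k/D_k$ are non-increasing and lie in $[\gamma_k^{-2},1]$. Hence $d_k$ is increasing and $\sqrt{D_k}\le d_k\le D_k$.

For $k\ge n$, the maximum in~\eqref{eq:Psi} equals its second term, which is increasing. So the minimum $\Psi=\Psi_n(\gamma,x)$ is attained at some $k^*\le n$. Clearly $\Psi\ge(1+x)/n$. Splitting the sum $\Gamma_k$ at $k^*$ gives, for $x>0$,
\begin{equation}\label{eq:Gamma}
 \Gamma_k\le(n\Psi/x)^2+D_k\Psi\qquad\text{for all }k\in\N_0.
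\end{equation}

\begin{lem}\label{lem:chi}
Let $\lambda\in\Lambda_\gamma$ and $0\le k\le n$.
\begin{enumerate}[label=\alph*)]
\item For every $A\ge1$,
\[
 \P_\lambda\Bigl(\max_{k\le l\le n}\frac{\chi_l^2}{D_l}\ge\frac{13A\bar\beta}n\Bigr)
 \le C\exp\Bigl(-c\sqrt{An}\,\log\bigl(1+d_k\sqrt{A/n}\bigr)\Bigr).
\]
\item For every $x\ge1$, with probability at least $1-e^{-x}$,
\[
 \chi_k^2\le C\Bigl(\frac{D_k+x\sqrt{\Gamma_k}}n+\frac{D_kx^2}{n^2}\Bigr).
\]
\item $\E_\lambda\max_{l\le n}\chi_l^2/D_l\le C/n$.
\end{enumerate}
\end{lem}

\begin{proof}
By~\eqref{eq:basic}, an arc $I$ of length $1/D_l$ satisfies
\[
 \int_I\lambda\le\frac{L\sqrt{\Gamma_l}}{D_l}+\frac L{\gamma_l\sqrt{D_l}}\le\frac{2L}{d_l}.
\]
For $l\le n$ we have $d_l\le3n$. So Theorem~\ref{thm:conc} applies with $m=(2L+3)n/d_l$ and $z^2=An\bar\beta$. Using $\bar\beta\ge1$ and concavity of the logarithm, we obtain
\[
 \P_\lambda(\chi_l^2\ge13A\bar\beta D_l/n)\le2e^{-2q_l},\qquad q_l=c\sqrt{An}\,\log\bigl(1+d_l\sqrt{A/n}\bigr).
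\]
The sequence $q_l$ is increasing. Since $\log(1+s)\ge s/2$ on $[0,\sqrt3]$, we also have $q_l\ge c\sqrt n\log(1+\sqrt{D_l/n})\ge c\sqrt{D_l}/2$. Thus $\sum_{l=k}^ne^{-2q_l}\le e^{-q_k}\sum_{l\ge0}e^{-c\sqrt{D_l}/2}$, which proves a).

The bound in a) is at most $C\exp(-c\min\{Ad_k,\sqrt{An}\})$. For b), take $A=b(1+x/d_k+x^2/n)$ with $b=b(L)$ large. For $k=0$ the bound is at most $Ce^{-c\sqrt A}$, and integration over $A$ gives c).
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\subsection{Notation and preparatory results}

All our lower bounds use the Fej\'er kernels normalized to have height one,
\[
 F_K(y)=\Bigl(\frac{\sin\pi Ky}{K\sin\pi y}\Bigr)^2=\frac1K\sum_{|j|<K}\Bigl(1-\frac{|j|}K\Bigr)e^{2\pi\mathrm ijy},\qquad K\ge1 .
\]
They satisfy $F_K\in\Sc_{K-1}$, $0\le F_K\le1$ and $\norm{F_K}^2\le\int F_K=1/K$. The translates $F_{K,i}=F_K(\cdot-i/K)$, $0\le i<K$, sum to one. For real numbers $u_i$,
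\begin{equation}\label{eq:riesz}
 \Bigl\Vert\sum_iu_iF_{K,i}\Bigr\Vert^2\ge\frac1{2K}\sum_iu_i^2 .
\end{equation}
Indeed, let $\widehat u(j)=\sum_iu_ie^{-2\pi\mathrm i\,ij/K}$. Grouping the frequencies $j$ and $j-K$ shows that the left-hand side equals $K^{-2}\sum_{j=0}^{K-1}\{(1-j/K)^2+(j/K)^2\}|\widehat u(j)|^2$, while $\sum_{j=0}^{K-1}|\widehat u(j)|^2=K\sum_iu_i^2$.

The first lemma shows that the last bound in~\eqref{eq:basic} is attained, up to a constant, by a non-negative function that dominates a whole Fej\'er kernel.

\begin{lem}\label{lem:peak}
For every weight sequence $\gamma$ and every $K\ge1$, there is $f_K\in\Sc_{K-1}$ with
\[
 \norm{f_K}_\gamma\le\frac L2\qquad\text{and}\qquad f_K\ge\frac L{40}\sqrt{\Gamma_{K-1}}\,F_K .
\]
\end{lem}

\begin{proof}
Let $G=\sum_{i=1}^K\gamma_{i-1}^{-2}F_i$ and $S=\sum_{i=1}^K\gamma_{i-1}^{-2}\ge\Gamma_{K-1}/2$. The dual form of Hardy's inequality states that $\sum_{l\ge1}(\sum_{i\ge l}u_i/i)^2\le4\sum_{i\ge1}u_i^2$. Together with the monotonicity of $\gamma$, it gives
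\[
 \norm G_\gamma^2\le\sum_{|j|<K}\Bigl(\sum_{i=|j|+1}^K\frac1{i\,\gamma_{i-1}}\Bigr)^2\le8S .
\]
Let $0<|y|\le1/2$ and $J=\min\{K,\lfloor1/(2|y|)\rfloor\}$. For $i\le J$ we have $F_i(y)\ge4/\pi^2$. The first $J$ terms of $S$ add up to at least $JS/K$. Therefore
\[
 G(y)\ge\frac4{\pi^2}\frac JK\,S\ge\frac2{\pi^2}\,S\min\Bigl\{1,\frac1{2K|y|}\Bigr\}\ge\frac2{\pi^2}\,S\,F_K(y),
\]
where the last step uses $|\sin\pi y|\ge2|y|$. The bound extends to $y=0$ by continuity. Take $f_K=LG/(2\sqrt{8S})$ and note that $4\pi^2<40$.
\end{proof}

Suppose that an intensity $f$ satisfies $f\ge HF_K$ with $H>0$, and let $g=f+aF_K$ with $a>0$. The formula for the Kullback--Leibler divergence of PPPs and the inequality $f\log(g/f)\le g-f$ give
\begin{equation}\label{eq:KL}
 \KL(\P_g,\P_f)=n\int\Bigl(g\log\frac gf-g+f\Bigr)\le\frac{na}K\log\Bigl(1+\frac aH\Bigr)\le\frac{na^2}{KH}.
\end{equation}
The same holds with a translate of $F_K$ in place of $F_K$. The next lemma is the usual change of measure argument; compare~\cite{Lep90,BL96,MVS24}.

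\begin{lem}\label{lem:alarm}
Let $f$ and $g$ be as above. If an estimator satisfies $\P_g(\norm{\lt-g}^2\ge a^2/(8K))\le1/2$, then
\[
 \P_f\Bigl(\norm{\lt-f}^2>\frac{a^2}{8K}\Bigr)\ge\frac14\exp\Bigl(-\frac{2na}K\log\Bigl(1+\frac aH\Bigr)\Bigr).
\]
\end{lem}

\begin{proof}
Call the last event $E$. By~\eqref{eq:riesz} we have $\norm{g-f}^2\ge a^2/(2K)$, so $\P_g(E)\ge1/2$. The data processing inequality gives $\KL(\P_g,\P_f)\ge\P_g(E)\log(1/\P_f(E))-\log2$. Now apply~\eqref{eq:KL}.
\end{proof}

\subsection{Proof of statement a)}

Write $\Psi=\Psi_n(\gamma,x)$ and $v_k=(D_k+x\sqrt{\Gamma_k})/n$. Let $k$ be the smallest index with $v_k\ge\Psi/3$. We claim that $\gamma_k^{-2}\ge\Psi/3$. For $k=0$ this holds because $x\le n$ implies $\Psi\le2$. For $k\ge1$ we have $v_k\le3v_{k-1}<\Psi$, so $\gamma_k^{-2}\ge\Psi$ by~\eqref{eq:Psi}. Put $K=k+1$ and $\varepsilon=\min\{L^2/12,L/1920\}$.

\emph{First case: $x\sqrt{\Gamma_k}\ge D_k$.} Then $n\Psi\le6x\sqrt{\Gamma_k}$. Take $f=f_K$ from Lemma~\ref{lem:peak}, $H=L\sqrt{\Gamma_k}/40$, and $g=f+aF_K$ with $a^2=\varepsilon K\Psi$. Since $\norm{aF_K}_\gamma^2\le\gamma_k^2a^2/K\le3\varepsilon\le L^2/4$, both intensities belong to $\Lambda_\gamma$. Moreover, $na^2/(KH)\le240\varepsilon x/L\le x/8$. By Lemma~\ref{lem:alarm}, under $f$ or under $g$ the squared error is at least $\varepsilon\Psi/8$ with probability at least $e^{-x/4}/4$. This exceeds $e^{-x}$ because $x\ge2$.

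\emph{Second case: $x\sqrt{\Gamma_k}<D_k$.} Then $n\Psi\le12K$. Let $a^2=\varepsilon\Psi$ and
\[
 \lambda^\omega=\frac L2+a\sum_{i=0}^{K-1}\omega_iF_{K,i},\qquad\omega\in\{0,1\}^K.
\]
The sum takes values in $[0,1]$. Hence $\lambda^\omega\ge L/2$ and $\norm{\lambda^\omega}_\gamma\le L/2+a\gamma_k\le L$. By~\eqref{eq:KL} with $H=L/2$, changing one $\omega_i$ from $0$ to $1$ gives a divergence at most $24\varepsilon/L\le1/8$. By Pinsker's inequality, the total variation distance is then at most $1/4$.

Let $\widehat\omega$ minimize $\norm{\lt-\lambda^\omega}$, and let $\Delta$ be the Hamming distance between $\widehat\omega$ and the true $\omega$. Assouad's lemma~\cite[Theorem~2.12]{Tsy09} provides an $\omega$ with $\E\Delta\ge\frac K2(1-\frac14)$. As $\Delta\le K$, it follows that $\P(\Delta\ge K/8)\ge1/4>e^{-x}$. On this event, \eqref{eq:riesz} gives $\norm{\lt-\lambda^\omega}^2\ge\norm{\lambda^{\widehat\omega}-\lambda^\omega}^2/4\ge\varepsilon\Psi/64$. \qed

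\subsection{Proof of statement b)}

We use Corollary~2 of~\cite{Rey03} in the following form; \cite{Kro16} gives better constants. Let $N$ be a PPP with finite intensity measure $M$. For a countable class of measurable functions $s$ with values in $[-1,1]$, put $Z=\sup_s|\int s\dd(N-M)|$ and $V=\sup_s\int s^2\dd M$. Then
\begin{equation}\label{eq:RB}
 \P(Z\ge2\E Z+y)\le\exp\Bigl(-\frac{y^2}{12V+67y}\Bigr),\qquad y>0.
\end{equation}

For $u\in\Sc_n$, let $D(u)$ be the smallest $D_k$ with $u\in\Sc_k$, and put $J(u)=(D(u)+x\norm u_\infty)/n$. Note that $J(u-v)\le J(u)+J(v)$. Let $\lt_x$ minimize $\Upsilon_n+\kappa J$ over $\Sc_n$, where $\kappa=\kappa(L)\ge1$ is chosen below. It is found by solving one strictly convex problem in each $\Sc_k$ and breaking ties in favour of the smallest $k$.

Fix $\lambda\in\Lambda_\gamma$, and write $\Psi=\Psi_n(\gamma,x)$ and $t=\lambda_{k^*}$. By~\eqref{eq:basic},
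\begin{equation}\label{eq:t}
 \norm{\lambda-t}^2\le L^2\Psi,\qquad\norm t_\infty\le Ln\Psi/x,\qquad J(t)\le(1+L)\Psi .
\end{equation}
Put $\nu(u)=n^{-1}\int u\dd N-\int u\lambda$ and $w(u)=\norm u^2+\kappa J(u)+\kappa\Psi$. We apply~\eqref{eq:RB} to the functions
\[
 s_u=\frac{\kappa x}n\,\frac u{w(u)},\qquad u\in\Sc_n,
\]
for which $Z=\kappa x\sup_u|\nu(u)|/w(u)$. They lie in a finite-dimensional space, so we may pass to a countable dense subclass. By construction, $\norm{s_u}_\infty\le1$ and $\norm{s_u}\le x\sqrt\kappa/(2n\sqrt\Psi)$. Hence~\eqref{eq:t} gives
\[
 n\int s_u^2\lambda\le n\norm t_\infty\norm{s_u}^2+n\norm{s_u}\norm{\lambda-t}\le\frac{L\kappa x}4+\frac{L\sqrt\kappa\,x}2\le L\kappa x .
\]
If $D(u)=D_l$, then $|\nu(u)|\le\norm u\chi_l$ and $w(u)\ge2\norm u\sqrt{\kappa D_l/n}$. So Lemma~\ref{lem:chi}\,c) yields $\E Z\le C\sqrt\kappa\,x$. Take $y=\kappa x/16$. For $\kappa$ large enough, we have $2\E Z\le y$, and the right-hand side of~\eqref{eq:RB} is at most $e^{-x}$. With probability at least $1-e^{-x}$, therefore, $|\nu(u)|\le w(u)/8$ for all $u\in\Sc_n$.

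We have $\Upsilon_n(u)=\norm{u-\lambda}^2-\norm\lambda^2-2\nu(u)$. On the above event, the definition of $\lt_x$ thus implies
\[
 \norm{\lt_x-\lambda}^2+\kappa J(\lt_x)\le\norm{t-\lambda}^2+\kappa J(t)+\tfrac14w(\lt_x-t).
\]
Insert the bound
\[
 w(\lt_x-t)\le2\norm{\lt_x-\lambda}^2+2\norm{t-\lambda}^2+\kappa\{J(\lt_x)+J(t)+\Psi\}
\]
and use~\eqref{eq:t}. This gives $\norm{\lt_x-\lambda}^2\le C\Psi$. \qed

\subsection{Proof of statement c)}

We combine the levels by Lepski's method, as in~\cite{DLLO16}. Let $I$ be the smallest integer with $2^I\ge n+1$. For $1\le i\le I$, let $t_i$ be the estimator from b) for the level $2^i$, and let $r_i=C\Psi_n(\gamma,2^i)$ be its error bound. The $r_i$ are non-decreasing. Define $\lt_\gamma=t_i$ for the smallest $i$ such that $\norm{t_i-t_j}\le2\sqrt{r_j}$ for all $i\le j\le I$.

Given $2\le x\le n$, let $i_0$ be the smallest index with $2^{i_0}\ge x+1$, so that $2^{i_0}\le3x$. Outside an event of probability at most $\sum_{j\ge i_0}\exp(-2^j)\le e^{-x}$, we have $\norm{t_j-\lambda}^2\le r_j$ for all $j\ge i_0$. The selected index is then at most $i_0$, and $\norm{\lt_\gamma-\lambda}^2\le9r_{i_0}\le27C\Psi_n(\gamma,x)$. \qed

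\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $s=\sqrt{An}$ and $\Psi_s=\Psi_n(\gamma,s)$. We first show that, if $K\ge1$ is an integer and $r=AK/n\le L^2/196$, then
\begin{equation}\label{eq:tail}
 \sup_{\lambda\in\Lambda_\gamma}\P_\lambda(\norm{\lt-\lambda}^2>6r)\ge\exp\bigl(-C_1s\log(2+r/\Psi_s)\bigr),
\end{equation}
where $C_1$ depends only on $L$.

\emph{A peak that must be reported.} Let $f=f_K\in\Lambda_\gamma$ be given by Lemma~\ref{lem:peak}, and put $H=L\sqrt{\Gamma_{K-1}}/40$. Let $g=f+aF_K$ with $a=7Ks/n$. Then $a^2/K=49r\le L^2/4$, so $g\in\Sc_{K-1}$ and $\norm g\le L$. Thus $g\in\Lambda_{\gamma'}$ for the weights $\gamma'_j=1$ if $|j|<K$ and $\gamma'_j=\sqrt n$ otherwise. Taking $k=K$ in~\eqref{eq:Psi} shows $\Psi_n(\gamma',0)\le3K/n$. Since $\lt$ is $A$-adaptive, its risk at $g$ is at most $3r$. By Markov's inequality, the hypothesis of Lemma~\ref{lem:alarm} holds. With $\rho=s\sqrt{\Gamma_{K-1}}/n$, its conclusion implies
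\begin{equation}\label{eq:tail0}
 \P_f(\norm{\lt-f}^2>6r)\ge\frac14\exp\Bigl(-14s\log\Bigl(1+\frac{280\,r}{L\rho}\Bigr)\Bigr).
\end{equation}

\emph{Comparison of $\rho$ and $\Psi_s$.} Suppose that $\rho\le r$, and put $k=\lceil\rho n/A\rceil-1\le K-1$. Since $\rho n\ge1$, we have $\rho n/A\le D_k\le3\rho n$. Consequently,
\[
 \gamma_k^{-2}\le\frac{\Gamma_k}{D_k}\le\frac{(\rho n/s)^2}{\rho n/A}=\rho
 \qquad\text{and}\qquad\frac{D_k+s\sqrt{\Gamma_k}}n\le4\rho,
\]
so that $\Psi_s\le4\rho$. In all cases, then, $r/\rho\le\max\{1,4r/\Psi_s\}$. As $s\ge1$, inequality~\eqref{eq:tail} follows from~\eqref{eq:tail0}.

\emph{Choice of $K$.} Put $y=x/s$ and $y_0=\max\{1,\,14/L,\,2C_1\log3\}$. For $y\le y_0$, the theorem follows from Theorem~\ref{thm:minimax}\,a). Let $y>y_0$, and set
\[
 R=\min\Bigl\{\frac{L^2}{196},\ \Psi_s\,e^{y/(2C_1)}\Bigr\}.
\]
Since $x\le n$, we have $s/n\le1/y$. Hence $A/n=(s/n)^2$ is at most $L^2/196$, and it is also at most $s/n\le\Psi_s$. So $K=\lfloor Rn/A\rfloor\ge1$, and the corresponding $r$ lies in $[R/2,R]$. Furthermore,
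\[
 C_1s\log(2+r/\Psi_s)\le C_1s\log3+sy/2<x .
\]
By~\eqref{eq:tail}, we get $Q_n(\lt,\gamma,x)\ge R$. Finally, $\Psi_n(\gamma,x)\le y\Psi_s$ by~\eqref{eq:Psi}, and $y\le4C_1e^{y/(4C_1)}$. Thus
\[
 \Psi_s\,e^{y/(2C_1)}\ge\frac1{4C_1}\,\Psi_n(\gamma,x)\,e^{y/(4C_1)},
\]
which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $\lambda\in\Lambda_\gamma$.

\emph{A bound for fixed $k\le n$.} Since $\Upsilon_n(\lh_k)=-\norm{\lh_k}^2$, the definition of $\kh$ gives
\begin{equation}\label{eq:under}
 \norm{\lh_k-\lh_{k\wedge\kh}}^2\le\pen_k .
\end{equation}
If $\kh>k$, it gives $\pen_\kh-\pen_k\le\norm{\lh_\kh-\lh_k}^2$, and hence
\begin{equation}\label{eq:over}
 \sqrt{\pen_\kh}\le\sqrt{\pen_k}+\chi_\kh+\norm{\lambda-\lambda_k}.
\end{equation}
Let $\Xi_k$ be the event that $|\widehat\beta_0-\beta_0|\le\bar\beta/4$ and $\chi_l^2\le13A\bar\beta D_l/n$ for all $k\le l\le n$. By~\eqref{eq:bennett} and Lemma~\ref{lem:chi}\,a),
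\begin{equation}\label{eq:Xi}
 \P_\lambda(\Xi_k^c)\le2e^{-cn}+C\exp\Bigl(-c\sqrt{An}\,\log\bigl(1+d_k\sqrt{A/n}\bigr)\Bigr).
\end{equation}
On $\Xi_k$ we have $18A\bar\beta D_l/n\le\pen_l\le30A\bar\beta D_l/n$ for all $l$. We claim that
\begin{equation}\label{eq:onXi}
 \norm{\lh^A-\lambda}^2\le C(\gamma_k^{-2}+AD_k/n)\qquad\text{on }\Xi_k .
\end{equation}
For $\kh\le k$, this follows from~\eqref{eq:under} and $\norm{\lh_k-\lambda}^2=\chi_k^2+\norm{\lambda-\lambda_k}^2$. For $\kh>k$ we have $\pen_\kh\ge\frac{18}{13}\chi_\kh^2$. So~\eqref{eq:over} gives $\chi_\kh\le C(\sqrt{\pen_k}+\norm{\lambda-\lambda_k})$, and the squared error is at most $\chi_\kh^2+\norm{\lambda-\lambda_k}^2$.

\emph{Choice of $k$.} Put $\Psi=\Psi_n(\gamma,x)$, $y=x/\sqrt{An}$ and $B=2b^2e^{2by}$, where $b=b(L)\ge1$ is large.

Suppose first that $B\Psi\le1$. Let $k$ be the smallest index with $D_k\ge Bn\Psi$. Then $k^*\le k\le n$ and $D_k\le3Bn\Psi$, so the right-hand side of~\eqref{eq:onXi} is at most $CAB\Psi$. By~\eqref{eq:Gamma},
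\[
 \frac1{d_k^2}=\frac{\Gamma_k}{D_k^2}\le\frac1{B^2x^2}+\frac1{Bn}\le\frac2{B\min\{x^2,n\}} .
\]
It follows that $d_k\sqrt{A/n}\ge be^{by}\min\{y,1\}\ge e^{by}-1$. We also have $x\le n\Psi\le n/b$. Hence~\eqref{eq:Xi} gives $\P_\lambda(\Xi_k^c)\le Ce^{-cbx}$. This is at most $e^{-x}$ if $b$ is large enough.

Suppose now that $B\Psi>1$. We always have $\norm{\lh^A-\lambda}^2\le L^2+\chi_n^2$. By Lemma~\ref{lem:chi}\,b) and $\Gamma_n\le D_n\le3n$, with probability at least $1-e^{-x}$ this is at most
\[
 C(1+x^2/n)\le CA(1+y^2)\le CAe^yB\Psi .
\]
The two cases together prove the quantile bound.

\emph{The risk.} Integration of the quantile function gives
\[
 \E_\lambda\norm{\lh^A-\lambda}^2\le Q_n(\lh^A,\gamma,2)+\int_2^\infty Q_n(\lh^A,\gamma,x)e^{-x}\dd x .
\]
Since $\Psi_n(\gamma,x)\le(1+x)\Psi_n(\gamma,0)$, the right-hand side is at most $CA\Psi_n(\gamma,0)$ once $n$ exceeds a constant depending on $L$. For the remaining $n$, use $L^2+\E_\lambda\chi_n^2\le C$ and $\Psi_n(\gamma,0)\ge1/n$. \qed

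\section{Proof of Theorem~\ref{thm:sobolev}}\label{app:sobolev}

\subsection{A preparatory estimate}

Let $\lambda\in\Lambda_\gamma$, where $\gamma_j\ge|j|^{p_0}$ for all $j$, so that $\lambda\in\mathcal C_{p_0}$. Given $0\le k\le n$, let $l$ be the largest integer with $2^l\le k+1$. The projection onto $\mathcal C_{p_0}$ acts on each block separately and does not increase the error in any block. By~\eqref{eq:under}, the frequencies $|j|<2^l$ therefore contribute at most
\[
 \norm{\lh_{k\wedge\kh}-\lambda_k}^2\le2\chi_k^2+2\pen_k
\]
to the squared error of $\lb^{p_0}$. The others contribute at most $\sum_{i\ge l}4L^22^{-2ip_0}$.

For $2\le x\le n$, Lemma~\ref{lem:chi}\,b) shows that $\widehat\beta_0\le L+\chi_0\le C$ with probability at least $1-e^{-x-1}$. On this event,
\begin{equation}\label{eq:block}
 \norm{\lb^{p_0}-\lambda}^2\le2\chi_k^2+CD_k/n+C'(k+1)^{-2p_0},
\end{equation}
where $C'$ depends only on $L$ and $p_0$.

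\subsection{Proof of statement a)}

For $x\le\sqrt n$, the claim follows from Theorem~\ref{thm:upper}. For $\sqrt n<x\le n$, take $k=\lfloor n/x\rfloor-1$. Then $D_k\le2n/x$, and each of $D_k/n$, $D_kx^2/n^2$ and $(k+1)^{-1}$ is at most $2x/n$. Apply~\eqref{eq:block} with $p_0=1/2$, and Lemma~\ref{lem:chi}\,b) at the level $x+1$. With probability at least $1-e^{-x}$, the squared error is at most $Cx\sqrt{\Gamma_k}/n$. Writing $\Psi=\Psi_n(\gamma,x)\ge x/n$, we get from~\eqref{eq:Gamma}
\[
 x\sqrt{\Gamma_k}/n\le\Psi+\sqrt{2x\Psi/n}\le3\Psi ,
\]
which proves the claim. \qed

\subsection{Proof of statements b) and c)}

Put $\mu=x_n/(n\log n)$ and $K=\lceil\mu^{-2/(2p_0+1)}\rceil$. Then $\mu\to0$ and $n\mu^2\to\infty$. For large $n$ we have
\[
 K\le2\mu^{-2}\le n,\qquad K^{2p_0+1}\mu^2\le4,\qquad K^{-2p_0}\le\rho_n\le K\mu^2\le2\rho_n .
\]
Moreover, $n^{-2p_0/(2p_0+1)}=o(\rho_n)$.

For b), let $\varepsilon=\min\{L,1\}/4$, $f=H=L/2$, and $g=f+aF_K$ with $a=\varepsilon K\mu$. Since
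\[
 \norm{aF_K}_{\gamma^{(p_0)}}^2\le\varepsilon^2K^{2p_0+1}\mu^2\le L^2/4,
\]
we have $g\in\Lambda_{\gamma^{(p_0)}}$. Also $a^2/(8K)\ge\varepsilon^2\rho_n/8$, which eventually exceeds $Q_n(\lt_n,\gamma^{(p_0)},2)$. So Lemma~\ref{lem:alarm} applies. Here $na/K=\varepsilon x_n/\log n$ and $a/H\le1/\mu\le\sqrt n$. Therefore, for large $n$,
\[
 \P_f(\norm{\lt_n-f}^2>\varepsilon^2\rho_n/8)\ge\tfrac14e^{-x_n/2}>e^{-x_n}.
\]

For c), the classes decrease as $p$ increases, so we may assume $p_0<p<1/2$. For the weights $\gamma^{(p)}$ we then have $d_K\asymp K^{p+1/2}$, and
\[
 d_K\mu\asymp\mu^{-2(p-p_0)/(2p_0+1)} .
\]
Since $\alpha<1$, there is $\delta>0$ such that $d_K\mu\ge n^\delta$ for large $n$. Apply Lemma~\ref{lem:chi}\,a) with $k=K$ and with $b^2n\mu^2$ in place of $A$, where $b\ge1$. It shows that $\chi_K^2\le Cb^2\rho_n$ outside an event of probability at most
\[
 C\exp\bigl(-cb\,n\mu\log(1+d_K\mu)\bigr)\le Ce^{-cb\delta x_n}.
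\]
For $b$ and $n$ large enough, this is at most $e^{-x_n-1}$. With $k=K$, the other two terms in~\eqref{eq:block} are $O(\rho_n)$, because $K/n\le K\mu^2$. The total exceptional probability is at most $2e^{-x_n-1}<e^{-x_n}$. \qed

\end{document}
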